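# WELL-POSED HYPERMODELS ARE NEARLY ENSEMBLES: A SHARP THRESHOLD FOR THE BELLMAN EQUATION OF HYPERDQN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HyperDQN replaces an ensemble of $Q$-functions with one $Q$-function that is affine in a random index $z\in\mathbb R^M$. Its guarantee covers regression, but it is trained with a temporal difference objective. We ask which index distributions make that objective determine a value function. With tabular features, the answer depends on the norm $\lambda$ of the integral kernel $|1+z^\top z'|$. First, the critical discount factor is exactly $1/\lambda$. Below it, target updates contract. Above it, they can oscillate, there can be exponentially many solutions, and finding an approximate solution is PPAD-hard. Second, $\lambda=1$ only for ensembles, and this is stable independently of dimension: an index that is well-posed at discount $\gamma$ lies within distortion $8(1-\gamma)/\gamma$ of $M+2$ points. Third, the Gaussian index has critical discount asymptotic to $\sqrt{\pi/(2M)}$. At $\gamma=0.99$ it fails for every $M$, already with two actions and the algorithm's own random perturbations.

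## 1 INTRODUCTION

Randomized value functions explore by acting greedily on a perturbed estimate of the optimal $Q$-function (Osband et al., 2019). Bootstrapped DQN maintains a finite ensemble of such estimates (Osband et al., 2016; 2018). HyperDQN (Li et al., 2022) uses a linear hypermodel (Dwaracherla et al., 2020) instead. With the parameters of $M+1$ ensemble members, it represents a continuum of value functions, one for each Gaussian index $z\in\mathbb R^M$.

Li et al. (2022) observe that an ensemble is the special case of a finitely supported index, and they credit the hypermodel's advantage to generalization across indices. Their Theorem 1 shows that, in linear regression, the hypermodel recovers the posterior mean and, in expectation, the posterior covariance. However, the regression loss depends only on the first two moments of $z$, so it cannot distinguish a Gaussian hypermodel from an ensemble. A Bellman backup can, because a maximum of affine functions is not affine. This raises our question:

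> *How far from an ensemble can a hypermodel be before its Bellman equation ceases to determine a value function?*

We study tabular features and exact minimization, which remove every other source of approximation.

- First, we find the exact critical discount factor of every index distribution with finite variance (Theorem 1). Uniqueness, convergence and tractability are all lost at the same point.
- Second, we prove that a well-posed hypermodel is close to an ensemble of essentially the same number of parameters (Theorem 2). The bound is dimension-free and has the optimal order in $1-\gamma$.
- Finally, we treat the Gaussian index (Theorem 3). For the dimension $M=32$ that HyperDQN uses on Atari, the critical discount is below $0.222$. The discount used there is $0.99$.

## 2 BACKGROUND

**Linear hypermodels.** Let $p$ be the law of the index, and let $\mathcal H\subset L^2(p)$ be the space of affine functions of $z$. An affine change of variables preserves $\mathcal H$, so we normalize as follows.

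**Assumption 1.** *The index $z\in\mathbb R^M$, $M\ge1$, satisfies $\mathbb Ez=0$ and $\mathbb Ezz^\top=I$.*

Put $D=M+1$, $\phi(z)=(1,z)$ and $\ell(z)=|\phi(z)|$. The coordinates of $\phi$ form an orthonormal basis, which identifies $\mathcal H$ with $\mathbb R^D$. The coefficient vector of $z$ in an affine function is its *slope*. We write $\|\cdot\|$ for the $L^2(p)$ norm; for a tuple of functions it denotes the largest of their norms. The orthogonal projection onto $\mathcal H$ is
$$\Pi f(z)=\mathbb E_{z'}[k(z,z')f(z')],\qquad k(z,z')=1+z^\top z'.$$

**Ensembles.** We call $p$ an *ensemble* if it is supported on exactly $M+1$ points. In this case $\mathcal H=L^2(p)$, so the values at different indices are free parameters.

**HyperDQN.** With one-hot state features, each $Q(s,a)$ is an element of $\mathcal H$. Given a target $\bar Q$ and a buffer $\mathcal D$, objective (4.2) of Li et al. (2022) becomes
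$$\mathbb E_z\Big[\sum_{(s,a,r,\xi,s')\in\mathcal D}\big(r+\sigma_\omega\xi^\top z+\gamma\max_{a'}\bar Q(s',a')-Q(s,a)\big)^2+\beta\sum_{s,a}\big(Q(s,a)-Q_{\rm prior}(s,a)\big)^2\Big].\tag{2.1}$$
Here $\gamma\in(0,1)$, $\beta=\sigma_\omega^2/\sigma_p^2>0$, and the vectors $\xi$ are independent and uniform on the unit sphere. The maximum is omitted on terminal transitions. The prediction and the target use the same $z$.

## 3 RELATED WORK

**Hypermodels in RL.** Shared-index targets are also used with epistemic neural networks (Osband et al., 2023). Diaz-Bone et al. (2026) report empirically that such training can be unstable. The closest theory is for HyperAgent (Li et al., 2024), which has a tabular regret bound. HyperAgent draws the target index independently of the prediction index, so its analysis never projects a maximum over $z$.

**Projected Bellman equations.** Function approximation can make value iteration diverge (Gordon, 1995; Tsitsiklis & Van Roy, 1996). Fixed points can be absent or multiple (de Farias & Van Roy, 2000; Mehta & Meyn, 2026). Lee & Lim (2026) give a sufficient condition for convergence through a joint spectral radius. The known counterexamples share parameters between state-action pairs, which we do not, and our condition is sharp for every $p$. The hardness result of Kane et al. (2022) concerns exponentially large state spaces, whereas our tables are given explicitly. We reduce from Pure-Circuit (Deligkas et al., 2022). Encoding gates in values follows work on general-sum stochastic games (Daskalakis et al., 2023; Jin et al., 2023).

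**Projections of small norm.** The modulus of a projection kernel is a classical tool for projection constants (König & Tomczak-Jaegermann, 1994). Spaces with projection constant near one are close to $\ell_\infty^n$ (Zippin, 1981), with a dimension-free linear rate (Deregowska & Lewandowska, 2026). Theorem 2 is an analogue that locates the mass of a distribution rather than comparing norms. Its equality case is related to isotropic measures without obtuse angles (Bilyk et al., 2023), and its proof uses volume sampling (Deshpande et al., 2006).

## 4 METHODOLOGY

### 4.1 THE HYPERDQN EQUATION

Let $n(s,a)$ and $n(s,a,s')$ be the counts in the buffer. The minimizer of (2.1) is $Q=c+\gamma PV$, where $V(s)=\Pi\max_a\bar Q(s,a)$ and
$$P(s'|s,a)=\frac{n(s,a,s')}{n(s,a)+\beta},\qquad c(s,a)=\frac{\sum(r+\sigma_\omega\xi^\top z)+\beta Q_{\rm prior}(s,a)}{n(s,a)+\beta}.\tag{4.1}$$
The sum runs over the transitions from $(s,a)$. One target update therefore applies the map
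$$\mathcal TV(s)=\Pi\max_a\Big[c(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')\Big].\tag{4.2}$$

An *instance* consists of finite state and action sets, a substochastic $P$, and functions $c(s,a)\in\mathcal H$. A *solution* is a fixed point of $\mathcal T$, and a *$\delta$-solution* satisfies $\|V-\mathcal TV\|\le\delta$. We call $p$ *well-posed at $\gamma$* if every instance has exactly one solution.

### 4.2 DIFFERENCES WITH ENSEMBLES: HOW THE CONTRACTION ARGUMENT FAILS

For an ensemble, (4.2) splits into $M+1$ ordinary Bellman operators. For any $p$, a single action also gives a $\gamma$-contraction, because $\Pi$ then does nothing. Transitions never change $z$, so they cannot move probability toward indices at which the regression extrapolates badly.

Any instability must therefore come from the maximum. Suppose that action $a$ is greedy on the set of indices $C_a$. Small changes $x_a$ in the action values then change the state value by approximately $\sum_a\Pi(1_{C_a}x_a)$. Successive backups multiply these matrices. We show that the products can grow like $\lambda^n$, where $\lambda$ is the norm on $L^2(p)$ of
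$$Kf(z)=\mathbb E_{z'}\big[|1+z^\top z'|\,f(z')\big].$$
Testing on constants and taking the Hilbert–Schmidt norm give $1\le\lambda\le\sqrt D$.

### 4.3 THEORETICAL GUARANTEE

**Theorem 1** (Informal). *If $\gamma\lambda<1$, then $\mathcal T$ is a contraction on every instance. If $\gamma\lambda>1$, then instances can have exponentially many solutions, target updates can fail to converge, and finding a solution to constant accuracy is PPAD-hard.*

Appendix A gives the precise statement and its proof. The first half is a standard weighted maximum-norm argument. For the second, we show that any growth faster than $\gamma^{-n}$ lets backups amplify and negate a signal, and hence compute logical gates. Hardness concerns the equation itself, so it is unaffected by the step size or the target schedule.

Can a better index distribution keep $\lambda<1/\gamma$ and still generalize? To measure the distance from an ensemble, define
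$$\Delta(z,z')=\min_{t\in\mathbb R}\Big[(1-t)^2+\frac{|z-tz'|^2}{M}\Big].$$
A small $\Delta$ means that $z$ is a multiple $tz'$ with $t$ near one, plus an error that is small relative to $\mathbb E|z|^2=M$.

**Theorem 2.** *Under Assumption 1, $\lambda=1$ if and only if $p$ is an ensemble. In general, there are points $z_0=0,z_1,\dots,z_{M+1}$ such that*
$$\mathbb E\min_j\Delta(z,z_j)\le8(\lambda-1).$$
*If $p$ is well-posed at $\gamma$, the right side is at most $8(1-\gamma)/\gamma$.*

The proof is in Appendix B. At $\gamma=0.99$, the distortion is at most $0.081$ in every dimension. By comparison, a Gaussian index needs $\exp(\Omega(M))$ points to reach distortion $1/2$, because its largest squared projection onto $N$ given lines has mean $O(\log 2N)$.

**Remark 1.** The linear order in Theorem 2 is optimal. If $|z|^2=M$ almost surely, the theorem also gives the Euclidean bound $\mathbb E\min_j|z-z_j|^2\le16(\lambda-1)M$. Both facts are checked in Appendix B.

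**Remark 2.** The restriction applies to the index used for *training*. Training on the vertices of a regular simplex gives $\lambda=1$ and leaves the regression minimizer unchanged. The agent can still *act* with a Gaussian index, in the spirit of Ensemble++ (Li et al., 2025).

## 5 THE GAUSSIAN INDEX

The lower bounds in Theorem 1 use many actions and chosen slopes in $c$. In HyperDQN the slopes are random. For the Gaussian index, failure persists with two actions and random slopes.

**Theorem 3.** *Let $p=\mathcal N(0,I_M)$ with any $M\ge1$.*

*(a) Every instance has a solution, and $\sqrt{2M/\pi}\le\lambda\le1+\sqrt{2(M+1)/\pi}$.*

*(b) If $\gamma\ge0.98$, then finding a $\delta$-solution of a two-action instance is PPAD-hard for an absolute constant $\delta>0$.*

*(c) Fix $\gamma\ge0.98$ and $\sigma_\omega,\sigma_p>0$. There is a two-action MDP with rewards in $[-1,1]$, independent of $M$, with the following property. Let $Q_{\rm prior}(s,a)=\sigma_p\zeta_{sa}^\top z$ for any unit vectors $\zeta_{sa}$. Suppose that one designated pair is untried, and the buffer holds $n$ independent transitions from every other pair. With probability tending to one as $n\to\infty$, uniformly in $M$, the map (4.2) has at least two solutions, and its iterates fail to converge from a nonempty open set of initializations.*

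The proof is in Appendix C. Table 1 lists the resulting thresholds.

Table 1: Critical discount factors when the number of actions is unrestricted.

| Index distribution | $1/\lambda$ |
|---|---|
| Ensemble of any size | $1$ |
| Gaussian, $M=2$ (HyperDQN on deep sea) | in $[0.577,\,0.732]$ |
| Gaussian, $M=32$ (HyperDQN on Atari) | in $[0.179,\,0.222]$ |
| Gaussian, $M\to\infty$ | $\sim\sqrt{\pi/(2M)}$ |

**Remark 3.** For the Gaussian index, the ambiguity is proportional to the injected uncertainty. Suppose there are $A$ actions and the slopes of $c$ have norm at most $w$. Then the mean of every solution is within $w\sqrt{2\log A}/(1-\gamma)^2$ of the solution with those slopes removed (Appendix C.1). What is left undetermined is the part of the value function that comes from randomization, which is the part that directs exploration.

## 6 CONCLUSION AND FUTURE WORK

The shared-index Bellman equation has critical discount factor $1/\lambda$, and only near-ensembles bring it close to one. These are worst-case statements about a fixed buffer. They give no regret bound and do not imply failure on a particular benchmark. The boundary case $\gamma\lambda=1$, the exact threshold for a fixed number of actions, and hypermodels with trainable nonlinear dependence on $z$ remain open.

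## REFERENCES

- D. Bilyk, D. Ferizović, A. Glazyrin, R. Matzke, J. Park, O. Vlasiuk. Optimizers of three-point energies and nearly orthogonal sets. arXiv:2303.12283, 2023.
- C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT, 2023.
- D. P. de Farias, B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. JOTA, 2000.
- A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS, 2022. arXiv:2209.15149.
- B. Deregowska, B. Lewandowska. Linear stability in the finite-dimensional $P_\lambda$ problem near $\lambda=1$. arXiv:2612.13590, 2026.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.
- L. Diaz-Bone, M. Bagatella, J. Hübotter, A. Krause. Deep epistemic value functions for optimistic exploration. arXiv:2609.35525, 2026.
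- V. Dwaracherla, X. Lu, M. Ibrahimi, I. Osband, Z. Wen, B. Van Roy. Hypermodels for exploration. ICLR, 2020.
- G. Gordon. Stable function approximation in dynamic programming. ICML, 1995.
- Y. Jin, V. Muthukumar, A. Sidford. The complexity of infinite-horizon general-sum stochastic games. ITCS, 2023.
- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
- H. König, N. Tomczak-Jaegermann. Norms of minimal projections. J. Funct. Anal., 1994.
- D. Lee, H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.
- Y. Li, J. Xu, L. Han, Z.-Q. Luo. Q-star meets scalable posterior sampling: Bridging theory and practice via HyperAgent. ICML, 2024.
- Y. Li, J. Xu, B. Wang, Z.-Q. Luo. Scalable exploration via Ensemble++. 2025.
- Z. Li, Y. Li, Y. Zhang, T. Zhang, Z.-Q. Luo. HyperDQN: A randomized exploration method for deep reinforcement learning. ICLR, 2022.
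- P. Mehta, S. Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.
- I. Osband, C. Blundell, A. Pritzel, B. Van Roy. Deep exploration via bootstrapped DQN. NeurIPS, 2016.
- I. Osband, J. Aslanides, A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
- I. Osband, B. Van Roy, D. Russo, Z. Wen. Deep exploration via randomized value functions. JMLR, 2019.
- I. Osband et al. Approximate Thompson sampling via epistemic neural networks. UAI, 2023.
- J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. Machine Learning, 1996.
- M. Zippin. The finite dimensional $P_\lambda$ spaces with small $\lambda$. Israel J. Math., 1981.

# APPENDIX

## A PROOF OF THEOREM 1

**Theorem 1** (Formal statement). *Suppose Assumption 1 holds.*

*(a) If $\gamma\lambda<\kappa<1$, there is a norm $\|\cdot\|_h$ on $\mathcal H$, independent of the instance, such that $\mathcal T$ is a $\kappa$-contraction for $\max_s\|V(s)\|_h$.*

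*(b) If $\gamma\lambda>1$, there are $A$ and $\delta>0$, depending only on $p$ and $\gamma$, such that the following hold with $A$ actions.*

1. *For every $N$, some instance with $O(N)$ states has at least $2^N$ solutions.*
2. *On some instance, $\mathcal T^jV$ fails to converge for every $V$ in a neighborhood of zero.*
3. *Finding a $\delta$-solution is PPAD-hard, even for rational instances that have an exact solution.*

### A.1 BELOW THE THRESHOLD

Let $\mu=\kappa/\gamma>\lambda$ and $h=\sum_{j\ge0}\mu^{-j}K^j\ell$. Then $h\in L^2(p)$, $h\ge\ell$ and $Kh\le\mu h$. Every $x\in\mathcal H$ satisfies $|x|\le\|x\|\ell$, so $\|x\|_h=\operatorname{ess\,sup}|x|/h$ is a norm on $\mathcal H$.

Suppose $|V(s)-V'(s)|\le\varepsilon h$ for every $s$. The maxima in (4.2) then differ by at most $\gamma\varepsilon h$. Hence $|\mathcal TV(s)-\mathcal TV'(s)|\le\gamma\varepsilon Kh\le\kappa\varepsilon h$, which proves (a).

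### A.2 AMPLIFICATION ABOVE THE THRESHOLD

Let $b_1,\dots,b_A\in\mathcal H$ have an almost surely unique maximizer, and let $C_a$ be the set on which it is $b_a$. We call $(C_a)$ a *greedy partition* and put $G_a=\mathbb E[1_{C_a}\phi\phi^\top]$. Thus $G_ax=\Pi(1_{C_a}x)$ and $\sum_aG_a=I$.

**Lemma 1.** *As $L\to\infty$, uniformly over bounded tuples $(x_a)$ in $\mathcal H$,*
$$\Pi\max_a\big[Lb_a-L\,\Pi\max_{a'}b_{a'}+x_a\big]\to\sum_aG_ax_a.$$

*Proof.* The difference is the projection of $\max_a(Lb_a+x_a)-L\max_ab_a-\sum_a1_{C_a}x_a$. If all $\|x_a\|\le R$, this function lies between $0$ and $2R\ell$. It vanishes wherever the gap between the two largest $b_a$ exceeds $2R\ell/L$. Apply dominated convergence. ∎

Define compact convex sets of $D\times D$ matrices by
$$\mathcal X_0=\{tI:0\le t\le1\},\qquad \mathcal X_{n+1}=\overline{\rm conv}\Big\{\gamma\sum_aG_aX_a:\ (C_a)\text{ greedy},\ X_a\in\mathcal X_n\Big\}.$$
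They are bounded because $\|\sum_aG_ax_a\|\le\sqrt D\max_a\|x_a\|$. Their support functions $S_n(B)=\max_{X\in\mathcal X_n}\operatorname{tr}(B^\top X)$ satisfy, for every greedy partition,
$$S_0(B)=(\operatorname{tr}B)_+,\qquad S_{n+1}(B)\ge\gamma\sum_aS_n(G_aB).\tag{A.1}$$

**Lemma 2.** *Suppose $\gamma\lambda>1$. There is a nonzero indicator function $\chi\in\mathcal H$ such that the orthogonal projection $J$ onto $\chi$ satisfies*
$$\text{for every }R,\qquad \{tJ:|t|\le R\}\subset\mathcal X_n\quad\text{for all large }n.\tag{A.2}$$

*Proof.* **Step 1: an integral lower bound.** The Voronoi cells of points $v_a$ are greedy for $b_a(z)=v_a^\top z-|v_a|^2/2$, provided their walls are null. Take a finite cubic grid, shifted so that this holds.

If the grid is first made large and then fine, $\mathbb E[\phi\phi^\top\mid\text{cell}]$ approaches $\phi\phi^\top$ in $L^1$. Indeed, uniform continuity handles the bounded cells, and the unbounded cells contribute at most twice the integral of $\ell^2$ over their union.

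Homogeneity gives $\sum_aS_n(G_aB)=\mathbb E\,S_n(\mathbb E[\phi\phi^\top\mid\text{cell}]B)$. Since $S_n$ is Lipschitz, (A.1) implies $S_{n+1}(B)\ge\gamma\,\mathbb E\,S_n(\phi\phi^\top B)$. Iterating with independent indices, we obtain
$$S_n(B)\ge\gamma^n\,\mathbb E\big[k(z_1,z_2)\cdots k(z_{n-1},z_n)\,g_B(z_1,z_n)\big]_+,\tag{A.3}$$
where $g_B(z,z')=\phi(z)^\top B\phi(z')$ and the positive part is inside the expectation.

**Step 2: an irreducible block.** Call a set $E$ *invariant* if $k=0$ almost everywhere on $E\times E^c$. Invariant sets form an algebra. For each of them, $\Pi1_E=1_E\Pi1=1_E$, so $1_E\in\mathcal H$. Modulo null sets, the algebra is therefore finite. The operator $K$ is the direct sum of its restrictions to the atoms of this algebra. Choose an atom $E$ on which $K$ has norm $\lambda$, and put $\chi=1_E$.

We use the usual Perron–Frobenius argument. Let $f\in L^2(E)$ be an eigenfunction with eigenvalue $\pm\lambda$. Equality then holds in $|\langle f,Kf\rangle|\le\langle|f|,K|f|\rangle$, and $K|f|=\lambda|f|$. The latter makes $\{f\ne0\}$ invariant, so this set is $E$.

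For the eigenvalue $\lambda$, equality forces $k=0$ on $\{f>0\}\times\{f<0\}$. Hence $f$ has constant sign, and $\lambda$ is simple, with a unit eigenfunction $h_E>0$ on $E$. For $-\lambda$, equality forces $k=0$ on $F\times F$, where $F$ is a sign set of $f$ with positive measure. This is impossible, since $\iint_{F\times F}k=\|\Pi1_F\|^2\ge p(F)^2$.

Let $K_j$ be the kernel of $K^j$. As $K$ is self-adjoint and Hilbert–Schmidt, it follows that $\lambda^{-j}K_j\to h_E\otimes h_E$ in $L^2(E\times E)$.

**Step 3: separation.** Write $\|g\|_E$ for the norm in $L^2(E\times E)$. The functions $g_B$ form a finite-dimensional space, so there is $c_0>0$ with $\iint_{E\times E}(h_E\otimes h_E)|g_B|\ge2c_0\|g_B\|_E$ for all $B$.

Restrict (A.3) to $z_1\in E$, and use $y_+=(|y|+y)/2$ and $\Pi^2=\Pi$. For all large $n$, uniformly in $B$,
$$S_n(B)\ge\frac{\gamma^n}{2}\iint_{E\times E}\big(K_{n-1}|g_B|+k\,g_B\big)\ge\frac{\gamma^n}{2}\big(c_0\lambda^{n-1}-\sqrt D\big)\|g_B\|_E.$$
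On the other hand, $|\operatorname{tr}(B^\top J)|=|\iint_{E\times E}g_B|/p(E)\le\|g_B\|_E$. Since $\gamma\lambda>1$, eventually $S_n(B)\ge R|\operatorname{tr}(B^\top J)|$ for every $B$. The separation theorem gives (A.2). ∎

### A.3 FROM AMPLIFICATION TO GATES

A *layer* is a map between finite powers of $\mathcal H$ whose coordinates have the form $x\mapsto\Pi\max_a[c_a+\gamma\sum_iP_{ai}x_i]$, with $c_a\in\mathcal H$ and $P$ substochastic. A *circuit of depth $m$* is a composition of $m$ layers. Every layer is $\sqrt D$-Lipschitz, whatever its number of actions, because $|x|\le\|x\|\ell$ and $\|\ell\|=\sqrt D$.

Lemma 1 applies only to bounded inputs. We must also control large inputs, since they could otherwise produce unintended solutions.

**Lemma 3.** *Let $X\in\mathcal X_n$. The map $\gamma^2X$ can be approximated, uniformly on any ball, by circuits $W:\mathcal H\to\mathcal H$ of depth $n+2$ that satisfy*
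$$\sup_{x\in\mathcal H}\|W(x)-\gamma^{n+2}\Pi(x_+)\|<\infty.$$

*Proof.* We show by induction that $\gamma X$ can be approximated by convex combinations of the outputs of a depth-$(n+1)$ circuit, each output lying at bounded distance from $\gamma^{n+1}\Pi(x_+)$. This property of $X$ is preserved by convex combinations and limits.

For $n=0$, use $\Pi\max(\gamma x,-L)$ and $\Pi\max(\gamma x-L,0)$. By Lemma 1, they approximate $\gamma x$ and $0$. Both are within $L$ of $\gamma\Pi(x_+)$ for all $x$.

Next let $X=\gamma\sum_aG_aX_a$ with $X_a\in\mathcal X_n$, and let $W_a$ be the approximations of $\gamma X_a$. Substitute $x_a=\gamma W_a(x)$ in Lemma 1. This adds one layer and approximates $\gamma X$. All its action values are at bounded distance from the same affine function $\gamma^{n+2}\Pi(x_+)$, and therefore so is their projected maximum. This completes the induction.

A final layer with one action forms the convex combination and multiplies it by $\gamma$. ∎

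Write $Jx=\tau(x)\chi$. With $\operatorname{clip}(t)=t_+-(t-1)_+$, define
$$f_1(t)=\operatorname{clip}(2-5t),\qquad f_2(t)=\operatorname{clip}(5t-1),\qquad f_3(t)=\operatorname{clip}(5t-3).$$

**Lemma 4.** *Assume (A.2). For every $\eta\in(0,1)$, there are circuits $F_1,F_2,F_3$ of a common depth $m$, with rational data, such that*
$$\|F_i(x)-f_i(\tau(x))\chi\|\le\eta(1+\|x\|)\qquad\text{for all }x\in\mathcal H.\tag{A.4}$$

*Proof.* Write $f_i(t)=\operatorname{clip}(\alpha+qt)$. The map $x\mapsto f_i(\tau(x))\chi$ is the composition of four steps:

1. Apply $(q/\gamma)J$, obtaining $y$.
2. Form $\Pi\max(\gamma y+\alpha\chi,0)$ and $\Pi\max(\gamma y+(\alpha-1)\chi,0)$.
3. Apply $(2/\gamma)J$ to the first value and $-(2/\gamma)J$ to the second.
4. Average the results and multiply by $\gamma$.

Steps 2 and 4 are layers. By (A.2) and Lemma 3, steps 1 and 3 can be approximated at a fixed depth. Thus the map can be approximated on any ball, to any accuracy, by circuits of one depth $m_0$. All these circuits are $\Lambda$-Lipschitz, where $\Lambda=D^{m_0/2}$.

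Set $R=6/\eta$, and make three choices in order. First, choose $n$ with $\gamma^{-2}J\in\mathcal X_n$ and $\Lambda\gamma^{n+2}\le\eta/2$. Second, use Lemma 3 to choose $W$ and $C\ge R$ with
$$\|W(x)-Jx\|\le\frac{\eta}{2\Lambda}\ \text{ if }\|x\|\le R,\qquad\|W(x)-\gamma^{n+2}\Pi(x_+)\|\le C\ \text{ for all }x.$$
Third, choose a circuit $U_i$ of depth $m_0$ within $\eta/2$ of $f_i(\tau(\cdot))\chi$ on the ball of radius $C$. Let $F_i=U_i\circ W$.

If $\|x\|\le R$, comparison with $U_i(Jx)$ shows that the error is at most $\eta$. If $\|x\|>R$, then $W(x)$ is within $\gamma^{n+2}\|x\|$ of the ball of radius $C$, on which $\|U_i\|\le2$. The error is then at most $3+\eta\|x\|/2\le\eta\|x\|$.

Finally, perturbing the data of a fixed circuit by $\varepsilon$ changes its output by $O(\varepsilon)(1+\|x\|)$. Running the construction with $\eta/2$ therefore leaves room to make the data rational. ∎

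### A.4 CLOSING THE LOOP

Apply Lemma 4 with $\eta=\|\chi\|/80$. The three circuits are now fixed. By repeating actions, we give all their coordinates the same number $A$ of actions. Feeding outputs of circuits back into their inputs produces an instance whose states are the coordinates of the layers.

**Multiplicity and oscillation.** For $j\in\{0,1\}$, let $B_j$ be the closed ball of radius $\|\chi\|/10$ around $j\chi$. On $B_j$ we have $|\tau(x)-j|\le1/10$ and $\|x\|\le2$. Hence (A.4) gives
$$\|F_2(x)-j\chi\|\le\|\chi\|/20,\qquad\|F_1(x)-(1-j)\chi\|\le\|\chi\|/20.\tag{A.5}$$

By Brouwer's theorem, $F_2$ has a fixed point in each ball. The instance that feeds $F_2$ into itself thus has at least two solutions, and $N$ disjoint copies have at least $2^N$.

If $F_1$ is fed into itself, its output state $o$ satisfies $\mathcal T^mV(o)=F_1(V(o))$. Whenever $V(o)\in B_0$, the values $\mathcal T^{jm}V(o)$ alternate between $B_0$ and $B_1$. This proves claims 1 and 2.

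**Hardness.** A Pure-Circuit instance is a set of nodes, each the output of exactly one gate. It asks for an assignment in $\{0,1,\bot\}$ that satisfies two kinds of gate.

- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Use one circuit for each node. A NOR output is $F_1$ applied to the average of its inputs; the transition probabilities perform the averaging. The two PURIFY outputs are $F_2$ and $F_3$ applied to the input. By (A.4), each $F_i$ preserves the ball of radius $2$, so Brouwer's theorem gives an exact solution.

Choose $\delta$ with $\delta\sum_{j<m}D^{j/2}\le\eta$, and take any $\delta$-solution. Let $x_v$ be its value at node $v$, let $\bar x_v$ be the input of that node, and let $f_v$ be its gate function. Propagating the residuals through the layers and applying (A.4) gives
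$$\|x_v-f_v(\tau(\bar x_v))\chi\|\le\eta\big(2+\max_u\|x_u\|\big).$$
It follows that $\max_u\|x_u\|\le2$, and then that $|\tau(x_v)-f_v(\tau(\bar x_v))|\le0.05$.

Compute $\tau(x_v)$ to accuracy $0.05$, using a fixed rational approximation of $\tau$. Assign $0$ if the result is at most $0.1$, assign $1$ if it is at least $0.9$, and assign $\bot$ otherwise. A node whose gate function equals $0$ or $1$ receives that value. Conversely, the assignment $0$ implies $\tau\le0.15$, and the assignment $1$ implies $\tau\ge0.85$. Every node has $\tau\ge-0.05$.

At a NOR gate, two zero inputs have average at most $0.15$, where $f_1=1$. An input equal to one makes the average at least $0.4$, where $f_1=0$. At a PURIFY gate, $f_2=f_3=0$ for $t\le0.2$ and $f_2=f_3=1$ for $t\ge0.8$. Moreover, every $t$ has $f_2(t)=1$ or $f_3(t)=0$. All gates are therefore satisfied, which proves claim 3. ∎

## B PROOF OF THEOREM 2

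Let $\psi(z)=(\sqrt M,z)$. Primes denote evaluation at an independent index $z'$, and $\theta\in[0,\pi]$ is the angle between $\psi$ and $\psi'$. Then
$$M\Delta(z,z')=\min_t|\psi-t\psi'|^2=|\psi|^2\sin^2\theta,\qquad M\Delta(z,0)=|z|^2\le\ell^2.$$

**Step 1: an energy bound.** Since $\mathbb E|\psi|^2=2M$, the definition of $\lambda$ gives $\mathbb E[|k||\psi||\psi'|]\le2M\lambda$. The coordinates of $\psi$ lie in $\mathcal H$, so $\mathbb E[k\,\psi^\top\psi']=2M$. Subtracting and using $\sin^2\theta\le2(1-|\cos\theta|)$, we get
$$\mathbb E\big[|k|\,|\psi|\,|\psi'|\sin^2\theta\big]\le4M(\lambda-1).\tag{B.1}$$

Suppose $\lambda=1$. By (B.1), almost every pair has $k(z,z')=0$ or $z=z'$. Thus $1=\mathbb E_{z'}k(z,z')=\ell(z)^2p(\{z\})$ for almost every $z$. The law is purely atomic, and its number of atoms is $\sum_z\ell(z)^2p(\{z\})=D$. Conversely, for an ensemble $\Pi$ is the identity, so $K$ is also the identity and $\lambda=1$.

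**Step 2: choosing the points.** Draw $(z_1,\dots,z_D)$ with density $\det[\phi(z_1),\dots,\phi(z_D)]^2/D!$ relative to $p^{\otimes D}$. For a measurable set $C$, put $G_C=\mathbb E[1_C\phi\phi^\top]$. The integral Cauchy–Binet identity shows that this is a probability density and that
$$\Pr(z_1,\dots,z_D\in C)=\det G_C.$$
Because $0\preceq G_C\preceq I$, the determinant is at most the smallest eigenvalue. For every fixed $z$, it is therefore at most
$$\frac{\phi(z)^\top G_C\phi(z)}{\ell(z)^2}=\mathbb E_{z'}\Big[\frac{k^2}{\ell^2}1_C(z')\Big].$$
Take $C=\{z':M\Delta(z,z')>r\}$ and integrate over $0\le r<|z|^2$. With $z_0=0$, this gives
$$\mathbb E_{z_1,\dots,z_D}\min_{0\le j\le D}M\Delta(z,z_j)\le\mathbb E_{z'}\Big[\frac{k^2}{\ell^2}\min\big(|\psi|^2\sin^2\theta,\ \ell^2\big)\Big].\tag{B.2}$$

**Step 3: comparing the two bounds.** Put $\alpha=\ell/|\psi|$. The linear map that sends $\psi(z)$ to $\phi(z)$ has norm one. Decomposing $\psi'/|\psi'|$ along and orthogonally to $\psi$ therefore gives $\alpha'\le\alpha+\sin\theta$. Also, $|k|\le\alpha\alpha'|\psi||\psi'|$. The integrand in (B.2) is thus at most
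$$|k||\psi||\psi'|\Big(1+\frac{\sin\theta}{\alpha}\Big)\min(\sin^2\theta,\alpha^2)\le2|k||\psi||\psi'|\sin^2\theta.$$
Average over $z$ and apply (B.1). The expected distortion is at most $8(\lambda-1)$, so some choice of $z_1,\dots,z_D$ in the support of $p$ achieves this bound. If $p$ is well-posed at $\gamma$, Theorem 1 gives $\lambda\le1/\gamma$. ∎

**Details for Remark 1.** Cauchy–Schwarz applied to $z-z'=(z-tz')-(1-t)z'$ gives $|z-z'|^2\le(M+|z'|^2)\Delta(z,z')$. This proves the Euclidean bound.

For optimality, take $M=1$ and $p=(1-q)\,\mathrm{Unif}\{\pm1\}+q\,\mathcal N(0,1)$. Split $L^2(p)$ into its atomic and continuous parts. The atomic block of $K$ has norm at most $1$. The off-diagonal and continuous blocks have Hilbert–Schmidt norms at most $\sqrt{2q}$ and $2q$. Hence $\lambda\le1+2q$. By compactness of the set of triples of lines through the origin, the Gaussian part forces distortion $\Omega(q)$ for any three points.

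## C PROOF OF THEOREM 3

### C.1 EXISTENCE AND THE VALUE OF THE THRESHOLD

For affine functions $q_a$, Gaussian integration by parts gives $\mathbb E[z\max_aq_a]=\mathbb E\nabla\max_aq_a$. Consequently,
$$\operatorname{slope}\big(\Pi\max_aq_a\big)\in\operatorname{conv}\{\operatorname{slope}(q_a)\}.\tag{C.1}$$
Suppose the slopes of $c$ have norm at most $w$, and put $w'=w/(1-\gamma)$. By (C.1), $\mathcal T$ preserves the slope bound $w'$, and every solution satisfies it. For action values with such slopes,
$$0\le\mathbb E\max_aq_a-\max_a\mathbb Eq_a\le w'\sqrt{2\log A}.$$
The means thus follow an ordinary Bellman update with a bounded error. This proves Remark 3. It also gives an invariant compact convex set, so a solution exists by Brouwer's theorem.

The kernel $|z^\top z'|$ has the positive eigenfunction $|z|$, with eigenvalue $\lambda_0=M\sqrt{2/\pi}/\mathbb E|z|$. By the Schur test, its norm is $\lambda_0$. Hence $\lambda\le1+\lambda_0$. Testing $K$ on $|z|$ and averaging over $z'\mapsto-z'$ gives $\lambda\ge\lambda_0$. The standard bounds $M/\sqrt{M+1}\le\mathbb E|z|\le\sqrt M$ complete the proof of (a).

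For $M=2$, the variable $z^\top z'$ is standard Laplace. Thus $1+1/\mathrm e=\mathbb E|k|\le\lambda\le\sqrt3$, which gives the corresponding row of Table 1.

### C.2 TWO ACTIONS

First take $M=1$ and discount $\gamma_0=0.975$. Define $\mathcal X_n$ using only partitions with two cells. We prove (A.2) with $\chi=1$.

**Growth.** Let $\mathsf g$ be the standard normal density. The partition at a threshold $t$ has matrices $G_t$ and $I-G_t$, where
$$G_t=\Pr(z>t)\,I+\mathsf g(t)\begin{pmatrix}0&1\\1&t\end{pmatrix}.$$
For $u=(\cos\theta,\sin\theta)$, the component of $G_tu$ orthogonal to $u$ is $\omega=\mathsf g(t)(\cos2\theta+\frac t2\sin2\theta)$. One of $t=\pm1$ makes $|\omega|\ge\mathsf g(1)/2$. For this $t$, reflect $(I-G_t)u$ in the line through $u$ and apply the triangle inequality:
$$|G_tu|+|(I-G_t)u|\ge\sqrt{1+4\omega^2}\ge\rho:=\sqrt{1+1/(2\pi\mathrm e)}>1.028.$$

Put $N_n(u)=\sum_{i=1}^2[S_n(ue_i^\top)+S_n(-ue_i^\top)]$. Then $N_0(u)\ge|u|$, and (A.1) gives $N_n(u)\ge(\gamma_0\rho)^n|u|$ by induction. Since $\gamma_0\rho>1$, there are $X_n\in\mathcal X_n$ whose operator norms tend to infinity.

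**Direction.** The definition gives $\gamma_0\mathcal X_n\subset\mathcal X_{n+1}$, and induction on $j$ gives $\mathcal X_j\mathcal X_n\subset\mathcal X_{j+n}$. Thus $\mathcal C=\bigcup_n\mathbb R_+\mathcal X_n$ is a convex cone that is closed under products.

If $\sin2\theta\ne0$, then $u$ is an eigenvector of $G_t$ for $t=-2\cot2\theta$. The eigenvalues of $G_t$ are distinct and lie in $[0,1]$. Normalized powers of $G_t$ or of $I-G_t$ therefore converge to $uu^\top$. Hence $\overline{\mathcal C}$ contains every rank-one orthogonal projection.

Multiplying these projections along a chain of unit vectors with acute consecutive angles yields a positive multiple of $uv^\top$, for any unit $u,v$. So $\mathcal C$ is dense, and by convexity it is the whole matrix space. In particular, some $\mathcal X_j$ contains an operator-norm ball of radius $r>0$ around zero.

Let $u,v$ be leading left and right singular vectors of $X_n$. Then
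$$(\pm r\,e_1u^\top)\,X_n\,(r\,ve_1^\top)=\pm r^2\|X_n\|J\in\mathcal X_{n+2j}.$$
This proves (A.2). Apart from the greedy partitions, Sections A.3 and A.4 use at most two actions. Their conclusions therefore hold with two actions for $M=1$ and discount $\gamma_0$. For $\gamma\ge0.98$, we multiply $P$ by $\gamma_0/\gamma$, which leaves $\mathcal T$ unchanged.

**Higher dimensions.** Run the same instance on the coordinate $y=\zeta^\top z$, for a unit vector $\zeta$. Write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the projection onto $\operatorname{span}(1,y)$. On this span, the layers agree with their one-dimensional versions.

By (C.1), a $\delta$-solution satisfies $\|V^\perp\|\le\delta/(1-\gamma_0)$. Two-action layers are $\sqrt2$-Lipschitz in every dimension. Thus $V^\parallel$ is an $O(\delta)$-solution of the one-dimensional instance, with an absolute constant. Taking $\zeta$ to be a coordinate vector proves (b).

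### C.3 RANDOM REPLAY BUFFERS

Take the disjoint union of the $F_1$ loop and the $F_2$ loop from Section C.2. Its transition rows sum to at most $\gamma_0/\gamma<1$. Replace $c(s,a)$ by
$$\varepsilon\Big[c(s,a)+L\Big(1-\gamma\sum_{s'}P(s'|s,a)\Big)y\Big]=:c_0(s,a)+c_1(s,a)\,y.$$
This conjugates $\mathcal T$ by the map $V\mapsto\varepsilon(V+Ly)$. Choose $L$ large enough that every $c_1(s,a)$ is positive.

Add a state $s_0$ at which both actions end the episode with reward zero. Its first action is the untried pair, and we set $\zeta=\zeta_{s_0,1}$. As $n\to\infty$, the value that (4.1) and (4.2) assign to $s_0$ tends to
$$v_0=\Pi\max(\sigma_py,0)=\sigma_p\big(1/\sqrt{2\pi}+y/2\big).$$

From each original pair, add a transition to $s_0$ with probability $q=2c_1/(\gamma\sigma_p)$. Give the pair the deterministic reward $r=c_0-\gamma q\sigma_p/\sqrt{2\pi}$, and let the remaining probability end the episode. For small $\varepsilon$, this defines an MDP with rewards in $[-1,1]$ that depends on neither $M$ nor $\zeta$. By construction, $r+\gamma qv_0=c_0+c_1y$.

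The empirical transition probabilities converge to the true ones. The stored perturbations in (4.1) vanish in probability, uniformly in $M$, because $\mathbb E|\sum_{i\le n}\xi_i|^2=n$. The value at $s_0$ is fixed after one target update. Substitute this value and undo the conjugation. We obtain circuits $\hat F_1,\hat F_2$ whose data differ from those of $F_1,F_2$ by $o(1)$ in probability, uniformly in $M$.

Let $\vartheta=2^{-m/2}/40$ and define
$$\hat B_j=\{x:\|x^\parallel-j\|\le1/10,\ \|x^\perp\|\le\vartheta\},\qquad j\in\{0,1\}.$$
Uniformly on these sets, the Lipschitz bound and (C.1) give
$$\|\hat F_i(x)-F_i(x^\parallel)\|\le1/40+o(1),\qquad\|\hat F_i(x)^\perp\|\le\gamma^m\vartheta+o(1).$$
Combine these estimates with (A.5). With probability tending to one, $\hat F_2$ maps each $\hat B_j$ into itself, and $\hat F_1$ maps each into the interior of the other.

On this event, the $\hat F_2$ loop has two solutions by Brouwer's theorem, and the $\hat F_1$ loop has a solution by part (a). The full instance therefore has at least two solutions.

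Finally, consider the initializations whose $m$-th iterate places the output of $\hat F_1$ in the interior of $\hat B_1$. This set is open. It is nonempty, because we may start $s_0$ at its fixed value and the output in $\hat B_0$. From every such initialization, the output alternates between $\hat B_1$ and $\hat B_0$ at multiples of $m$ updates, so the iterates do not converge. This proves (c). ∎
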